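\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trp}{\mathrm{T}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\begin{frontmatter}

\title{On the Complexity of Recovering Hidden Markov Models from
Quasi-Realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tensor decomposition efficiently finds a minimal realization of a generic
hidden Markov model (HMM). When the observation is a deterministic
function of the state, it yields only a quasi-realization, whose
transition matrix may have negative entries. We show that the remaining
step is intractable. Under the randomized exponential time hypothesis, no
polynomial-time algorithm converts an exact quasi-realization of a binary
function of a $k$-state Markov chain into an HMM with any number of states,
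even with total variation error $0.99$ on words of length $k$. Indeed,
order $k$ cannot be distinguished from order
$\exp(k^{1/(\log\log k)^{C}})$. We also show that minimal realization
remains NP-hard for generic positive transition matrices, with at most
three states per output symbol.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A hidden Markov model (HMM) describes a finite-valued process by a finite
Markov chain seen through a memoryless observation. The realization
problem asks for such a description, preferably with few states, when the
probabilities of all output words are known. It goes back to \cite{BK57}
and \cite{Gil59}, whose observations are deterministic functions of the
state. See \cite{And99} and \cite{Vid11} for later developments.

If negative transition weights are allowed, the problem is one of linear
algebra, and its solutions are called quasi-realizations.
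\cite{HGKD16} showed that for generic transition and observation matrices,
tensor decomposition also finds a minimal nonnegative realization in
polynomial time. \cite{Oht20} pointed out that this does not cover
deterministic observations. For them, the tensor has a decomposition that
uses only the effective subspace of \cite{IAK92}, and the outcome is a
quasi-realization. He left the minimal realization problem for this class
open.

Several related exact minimization problems are hard. \cite{Vav09} proved
NP-hardness for nonnegative matrix factorization, and \cite{KW14} for
probabilistic automata. Recently, \cite{Liu26} showed that minimal positive
realization of linear systems is complete for the existential theory of
the reals. The instances in these reductions have easily constructed
nonnegative models of polynomial size, so they leave room for an algorithm
that spends extra states. The hardness result of \cite{MR05} allows extra
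states, but it depends on seeing only random samples. Given conditional
probabilities or conditional samples, every HMM can be approximated in
polynomial time by a model that need not be an HMM
(\cite{KKMZ23,LM24}).

In this paper, we show that neither extra states nor approximation helps.
Under the exponential time hypothesis, one cannot efficiently distinguish
a binary function of a $k$-state Markov chain from a process that is almost
singular to every HMM with $\exp(k^{1/(\log\log k)^{C}})$ states
(Theorem~\ref{thm:main}). Hence no polynomial-time algorithm turns a
quasi-realization into an HMM, even when a small one is promised
(Corollary~\ref{cor:search}). We then show that the generic theorem of
\cite{HGKD16} has no counterpart for deterministic observations, unless
$\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:generic} and
Corollary~\ref{cor:generic}).

The proofs draw on several earlier ideas. The encoding of assignments by
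unit vectors follows \cite{ABDFS09}. Our fourth-order tensor is built
around the product test of \cite{HM13}, which we analyze differently to
obtain an exponentially small bound. The choice of parameters parallels
\cite{Man17}. To construct the process without knowing a satisfying
assignment, we use zero-knowledge simulation in the manner of
\cite{DFKNS92} and \cite{IKOS07}, with secret sharing in the style of
\cite{BGW88}. The nested triangles used for the generic case are related to
the gadgets of \cite{Vav09} and \cite{AGKM12}.

Section~\ref{sec:problem} formulates the computational problem.
Section~\ref{sec:tensor} associates a fourth-order tensor with a Boolean
formula. Section~\ref{sec:hardness} turns this tensor into a stationary
process, proves the main theorem, and treats generic transition matrices.

Our notation is as follows. The vector of all ones is $e$, the transpose of
$A$ is $A^{\trp}$, and $\otimes$ is the Kronecker product. The Euclidean
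norm is $\|\cdot\|$ and the $\ell_1$ norm is $\|\cdot\|_1$. Logarithms are
natural.

\section{Realization Problem}
\label{sec:problem}

An HMM of order $k$ with $d$ symbols consists of nonnegative
column-stochastic matrices $Q\in\R^{k\times k}$ and $O\in\R^{d\times k}$ and
an initial distribution $\rho$. The hidden chain $\{x_t\}$ has transition
matrix $Q$, and the output $y_t$ is drawn from column $x_t$ of $O$. The HMM
realizes a stationary process if $Q\rho=\rho$ and its output has the law of
that process.

The observation is deterministic if all entries of $O$ are zero or one. In
that case, let $I_u$ be the diagonal matrix formed from row $u$ of $O$. Then
\begin{equation}
\label{eqn:word}
\Prob(y_1^{n}=u_1^{n})
=e^{\trp}I_{u_n}Q\cdots I_{u_2}QI_{u_1}\rho .
\end{equation}
By a \emph{quasi-realization} of a stationary process we mean a triple
$(O,Q,\rho)$ with deterministic $O$ that satisfies $e^{\trp}Q=e^{\trp}$,
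$Q\rho=\rho$ and (\ref{eqn:word}), with no sign condition on $Q$ or $\rho$.

We consider algorithms that receive a quasi-realization and must return an
HMM. Inputs and outputs are lists of rational numbers written in binary.
From the input, one can compute in polynomial time any entry of the
third-order tensor of \cite{HGKD16} with polynomial window length, the
reduction to the effective subspace in \cite{Oht20}, and conditional
probabilities of words. Our lower bounds therefore also apply to
algorithms that start from such data.

For two processes, $\TV_L\in[0,1]$ denotes the total variation distance
between the laws of their first $L$ symbols.

The main theorem uses the randomized form of the exponential time
hypothesis. The formulation by the number of clauses is justified in
\cite{IPZ01}.

\begin{assum}
\label{ass:eth}
No bounded-error randomized algorithm decides the satisfiability of 3CNF
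formulas with $n$ clauses in time $2^{o(n)}$.
\end{assum}

\section{Formulas and Fourth-Order Tensors}
\label{sec:tensor}

We use the PCP theorem of \cite{Din07}, combined with the degree reduction
of \cite{PY91}. It gives constants $D$ and $\delta_0>0$ and a
polynomial-time map of 3CNF formulas that preserves satisfiability and
unsatisfiability, and increases the number of clauses by at most a
polylogarithmic factor. Its output is a \emph{gap formula}: each variable
occurs in at most $D$ clauses, and either the formula is satisfiable or
every assignment violates at least a fraction $\delta_0$ of the clauses.
Thus, under Assumption~\ref{ass:eth}, there is a constant $c_0$ such that gap
formulas with $n$ clauses cannot be decided in time
\begin{equation}
\label{eqn:time}
2^{O(n/(\log n)^{c_0})}.
\end{equation}

Put $t=8(D+1)$ and fix a prime field $\F$ with more than $9t+1$ elements.
Consider a gap formula with a sufficiently large number $n$ of clauses, and
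let $g\le n$ be a positive multiple of $|\F|-1$. We first replace the formula
by a labeling problem whose solutions have known local statistics.

\begin{prop}
\label{prop:labeling}
There are a finite set $\Sigma$ and constants $\Delta\ge1$ and
$\delta\in(0,1)$ for which the following can be constructed in polynomial
time: a graph of maximum degree at most $\Delta-1$, a constraint on pairs of
labels from $\Sigma$ for each edge, and a partition of the vertices into
groups $V_1,\ldots,V_m$ of size $g$, with $m=\Theta(n/g)$ even.

Call a vertex set $U$ \emph{thin} if it has at most eight vertices in each
group. For every thin $U$, a rational distribution $\lambda_U$ on $\Sigma^U$
can be computed in time $2^{O(m)}n^{O(1)}$, and the following hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, there is a random labeling $\sigma$
that always satisfies all constraints and whose restriction to each thin
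$U$ has law $\lambda_U$.
\item[(b)] Otherwise, every labeling violates at least $\delta gm$
constraints.
\end{enumerate}
\end{prop}

\begin{pf}
Call the variables and the clauses \emph{objects}. For a clause $C$, put
\[
E_C(a)=\prod_{i\in C}(a_i-b_{C,i}),
\]
where $b_{C,i}\in\{0,1\}$ is the value of variable $i$ that satisfies $C$.
The vertices are the pairs $(o,\xi)$ of an object $o$ and a nonzero
$\xi\in\F$. After adding dummy variables, divide them into an even number of
groups of size $g$ without splitting any object.

A label of $(o,\xi)$ is a polynomial $f_{o,\xi}$ over $\F$ of degree at most
$3t$, together with a triple $a^{o,\xi}\in\F^3$. For a clause, the entries
of the triple correspond to its variables. Unused entries are ignored by
the constraints and are set to zero in the labelings we construct. For
$\xi\ne\xi'$, join $(o,\xi)$ to $(o,\xi')$ with the constraint
\begin{equation}
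\label{eqn:internal}
f_{o,\xi}(\xi')=f_{o,\xi'}(\xi).
\end{equation}
For $i\in C$, join $(C,\xi)$ to $(i,\xi)$ with the constraint
\begin{equation}
\label{eqn:clause}
a^{C,\xi}_i=f_{i,\xi}(0),\qquad E_C(a^{C,\xi})=\xi f_{C,\xi}(0).
\end{equation}
The degree and the label set are bounded by constants.

To prove (a), let $\alpha$ be a satisfying assignment. Choose independent
uniform polynomials $h_i$ of degree at most $t$ with $h_i(0)=\alpha_i$.
Since $E_C(\alpha)=0$,
\[
h_C(\xi)=E_C\bigl((h_i(\xi))_{i\in C}\bigr)/\xi
\]
is a polynomial of degree less than $3t$. Independently for each object,
choose $B_o(\xi,\eta)$ uniformly among the symmetric polynomials of degree at
most $3t$ in each variable with $B_o(\xi,0)=h_o(\xi)$. The labels
$f_{o,\xi}=B_o(\xi,\cdot)$ and $a^{C,\xi}_i=h_i(\xi)$ satisfy all
constraints.

Let $\Xi$ be a set of at most eight nonzero points. We claim that the law of
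$(B_o(\xi,\cdot))_{\xi\in\Xi}$ given $h_o$ depends only on the values of
$h_o$ on $\Xi$. Suppose that $r$ has degree at most $3t$ and vanishes on
$\Xi$, and put $z(\xi)=\prod_{\xi'\in\Xi}(1-\xi/\xi')$. The symmetric
polynomial
\[
r(\xi)z(\eta)+z(\xi)r(\eta)-r(0)z(\xi)z(\eta)
\]
equals $r(\xi)$ at $\eta=0$ and vanishes for $\xi\in\Xi$. Adding it is a
bijection from the choices for $h_o$ to those for $h_o+r$, which proves the
claim.

Let $U$ be thin. Let $\Xi_i$ consist of those $\xi$ for which $U$ contains
$(i,\xi)$, or $(C,\xi)$ for some $C\ni i$. Then $|\Xi_i|\le t$, so all the
values $h_i(\xi)$ with $\xi\in\Xi_i$ are independent and uniform. The labels
on $U$ can therefore be generated as follows. Draw these values, and compute
from them the triples and the values $h_o(\xi)$ for $(o,\xi)\in U$. For each
object that meets $U$, take $h_o$ to be the polynomial of least degree
interpolating the latter values, and draw $B_o$ as above. This procedure
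does not involve $\alpha$, makes sense for every formula, and uses $O(m)$
random field elements. It defines $\lambda_U$, which is computed by
enumeration.

To prove (b), fix a labeling and call $o$ good if it satisfies all its
constraints (\ref{eqn:internal}). Interpolation at $3t+1$ nonzero points
$\xi_l$ gives constants $w_l$ such that, for good $o$,
\[
f_{o,\xi}(0)=\sum_l w_lf_{o,\xi}(\xi_l)=\sum_l w_lf_{o,\xi_l}(\xi).
\]
The right side is a polynomial $h_o(\xi)$ of degree at most $3t$. Set
$\alpha_i=1$ if $i$ is good and $h_i(0)=1$, and $\alpha_i=0$ otherwise.

Suppose that $C$ and its variables are good and that all constraints
(\ref{eqn:clause}) of $C$ hold. Then
$E_C((h_i(\xi))_{i\in C})-\xi h_C(\xi)$ has degree at most $9t$ and vanishes
at all nonzero points, hence also at zero. So $\alpha$ satisfies $C$. Each
violated constraint spoils this argument for at most $D$ clauses. Thus at
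least $\delta_0n/D$ constraints are violated, while $gm=O(n)$.
\qed
\end{pf}

Next we define the tensor. Put
\[
\Omega=\prod_{j=1}^{m}(V_j\times\Sigma),\quad
N=|\Omega|=(g|\Sigma|)^m,\quad c=\frac{\delta}{16\Delta},
\]
and identify $\R^\Omega$ with $\R^N$. Note that $N\ge n$. For a labeling
$\sigma$, define a unit vector $\theta_\sigma\in\R^N$ by
$\theta_\sigma(a)=g^{-m/2}$ if every component $a_j$ has the form
$(v,\sigma_v)$, and $\theta_\sigma(a)=0$ otherwise.

Let $W$ be the symmetric zero-one matrix indexed by vertex-label pairs whose
entry is one exactly when the two vertices coincide, or are adjacent and the
two labels violate their constraint. For $a,b\in\Omega$, put
\[
w(a,b)=\sum_{j,j'}W(a_j,b_{j'}).
\]
For $s\in\{0,1\}^m$, let $(a^s,b^s)$ be obtained from $(a,b)$ by exchanging
$a_j$ and $b_j$ whenever $s_j=1$. Define the four-linear form
\begin{multline}
\label{eqn:T}
T(f_1,f_2,f_3,f_4)\\
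=2^{-m}\sum_{s}\sum_{(a,b)}f_1(a)f_2(b)f_3(a^s)f_4(b^s),
\end{multline}
where the inner sum is over the pairs with $w(a,b)\le(1+c)m/g$. Its
coefficients are computable in time $N^{O(1)}$.

\begin{prop}
\label{prop:norm}
If $\sigma$ satisfies all constraints, then
$T(\theta_\sigma,\theta_\sigma,\theta_\sigma,\theta_\sigma)\ge c/2$. If the
formula is unsatisfiable, then for all $f_i\in\R^N$,
\begin{equation}
\label{eqn:norm}
|T(f_1,f_2,f_3,f_4)|\le\gamma\prod_{i=1}^{4}\|f_i\|,
\end{equation}
where $\gamma=3\exp\bigl(-c^2m/(16\Delta^2g^2)\bigr)$.
\end{prop}

\begin{pf}
In the first case, the value of $T$ is the probability that
$w(a,b)\le(1+c)m/g$ for independent uniform $a,b$ in the support of
$\theta_\sigma$. Here $w(a,b)$ counts the indices with $a_j=b_j$ and has mean
$m/g$. Markov's inequality bounds the probability below by
$c/(1+c)\ge c/2$.

Now suppose that the formula is unsatisfiable. Let $X$ be any vector
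obtained by stacking one probability vector on $V_j\times\Sigma$ for each
$j$. The entries of $WX$ lie in $[0,\Delta]$. We first show that
\begin{equation}
\label{eqn:quadratic}
X^{\trp}WX\ge(1+4c)m/g .
\end{equation}
Let $x_v$ be the mass of $X$ at vertex $v$. Label the vertices independently
according to the conditional laws given by $X$, arbitrarily if $x_v=0$. Let
$\pi_{vv'}$ be the probability that the edge $vv'$ is violated. Then
$\sum\pi_{vv'}\ge\delta gm$ by Proposition~\ref{prop:labeling}, and
\[
X^{\trp}WX\ge\frac mg+\sum_v\Bigl(x_v-\frac1g\Bigr)^2
+\sum_{vv'}x_vx_{v'}\pi_{vv'} .
\]
If exactly $\beta$ vertices have $x_v<1/(2g)$, the last two sums total at
least
\[
\frac{\beta+\max\{\delta gm-\Delta\beta,0\}}{4g^2}
\ge\frac{\delta m}{4\Delta g}.
\]
This proves (\ref{eqn:quadratic}).

The coefficients of $T$ are nonnegative. By homogeneity and continuity, we
may assume that the $f_i$ are unit vectors with positive entries, so that
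each $f_i^2$ is a distribution on $\Omega$. For given $(s,a,b)$, let $P_j$,
$P'_j$, $R_j$, $R'_j$ be the conditional laws of the $j$th component under
$f_1^2,f_2^2,f_3^2,f_4^2$, given that the earlier components agree with
$a,b,a^s,b^s$, respectively. Stack the $P_j$ into $X$ and the $P'_j$ into
$Y$. Thus $X$ depends only on $a$, and $Y$ only on $b$. Put $\tau=cm/g$. We
split the sum (\ref{eqn:T}) into two parts.

\emph{Terms with $\|X-Y\|_1\le\tau/\Delta$.} By (\ref{eqn:quadratic}),
$X^{\trp}WY\ge(1+3c)m/g$. Stack the point masses at the $a_j$ into $A$ and
those at the $b_j$ into $B$. Since $A^{\trp}WB=w(a,b)\le(1+c)m/g$, we have
\[
(X-A)^{\trp}WB\ge\tau\quad\mbox{or}\quad X^{\trp}W(Y-B)\ge\tau .
\]
Let $a$ and $b$ be independent with laws $f_1^2$ and $f_2^2$. For fixed $b$,
the first expression is a sum of $m$ martingale differences bounded by
$\Delta$. For fixed $a$, so is the second. By Azuma's inequality, the pairs
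in this part have probability at most $2\exp(-\tau^2/(2m\Delta^2))$. For each
$s$, the map $(a,b)\mapsto(a^s,b^s)$ is a bijection. The Cauchy--Schwarz
inequality therefore bounds this part by
$\sqrt2\exp(-\tau^2/(4m\Delta^2))$.

\emph{Terms with $\|X-Y\|_1>\tau/\Delta$.} Put $d_j=\|P_j-P'_j\|_1$. These
terms have $\sum_jd_j^2\ge\tau^2/(m\Delta^2)$. Every summand of
(\ref{eqn:T}), including the factor $2^{-m}$, equals $\prod_j\omega_j$, where
\[
\omega_j=\tfrac12\sqrt{P_j(a_j)P'_j(b_j)R_j(a^s_j)R'_j(b^s_j)} .
\]
Fix the components of $(s,a,b)$ before $j$. They determine $d_j$ and the
entrywise square roots $p,p',r,r'$ of $P_j,P'_j,R_j,R'_j$, which are unit
vectors. We have
\[
d_j^2\le\|p-p'\|^2\|p+p'\|^2=4\bigl(1-(p^{\trp}p')^2\bigr).
\]
Consequently,
\begin{align*}
\sum_{s_j,a_j,b_j}\omega_j
&=\tfrac12(p\otimes p'+p'\otimes p)^{\trp}(r\otimes r')\\
&\le\sqrt{\tfrac12\bigl(1+(p^{\trp}p')^2\bigr)}\le\exp(-d_j^2/16).
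\end{align*}
Summing out the components in the order $m,m-1,\ldots,1$, with no
restriction on $(a,b)$, gives
\[
\sum_{s,a,b}\ \prod_j\omega_j\exp(d_j^2/16)\le1 .
\]
Hence this part is at most $\exp(-\tau^2/(16m\Delta^2))$. The two bounds add
up to at most $\gamma$.
\qed
\end{pf}

\section{Hardness of Realization}
\label{sec:hardness}

We now construct a binary process whose correlations have a large inner
product with $T$. Satisfying labelings generate it with few states, whereas
(\ref{eqn:norm}) prevents any small HMM from imitating it. Until
Section~\ref{sec:generic}, the two symbols are written $\pm1$.

\subsection{Construction of the process}

For a distribution $p$ on $\{\pm1\}^\ell$, its \emph{block process} is the
stationary process obtained by concatenating independent words of law $p$
and shifting time by a uniform element of $\{0,\ldots,\ell-1\}$.

\begin{prop}
\label{prop:block}
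Suppose that $p(u)=A_\ell(u_\ell)\cdots A_1(u_1)$, where each matrix has at
most $r$ rows and columns. If the matrices are rational, a quasi-realization
of the block process of order at most $2\ell r$ can be computed in polynomial
time. If they are nonnegative, the process has an HMM realization with
deterministic observation of order at most $2\ell r$.
\end{prop}

\begin{pf}
Put $\bar A_j=A_j(1)+A_j(-1)$, $v_j=\bar A_j\cdots\bar A_1$ and
$h_j=\bar A_\ell\cdots\bar A_{j+1}$. Then $h_jv_j=1$, and both factors are
the scalar one for $j=0,\ell$. Change the bases of the intermediate spaces so
that every $h_j$ becomes $e^{\trp}$. In the nonnegative case, do this by
deleting the coordinates where $h_j$ vanishes, which contribute nothing to
$p$, and scaling the others by positive numbers. Now
$e^{\trp}\bar A_j=e^{\trp}$.

Take as states the triples $(j,u,i)$, where $j$ is counted modulo $\ell$, $u$
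is the observed symbol, and $i$ is a row index of $A_j$. Give the transition
from $(j,u,i)$ to $(j+1,u',i')$ the weight $A_{j+1}(u')_{i'i}$. Let the
$(j,u)$ block of $\rho$ be $A_j(u)v_{j-1}/\ell$. Then $e^{\trp}Q=e^{\trp}$ and
$Q\rho=\rho$, and (\ref{eqn:word}) is the average over the $\ell$ shifts.
\qed
\end{pf}

\begin{prop}
\label{prop:process}
Put $k=N^{11}$. In time $N^{O(1)}$ one can either conclude that the formula
is unsatisfiable, or compute a quasi-realization of order at most $k$ of the
block process of a distribution $p$ on $(\{\pm1\}^N)^4$ with
\begin{gather}
\label{eqn:density}
p(z_1,z_2,z_3,z_4)\le(N+1)^42^{-4N},\\
\label{eqn:signal}
\E_p\,T(z_1,z_2,z_3,z_4)\ge c/2 .
\end{gather}
If the formula is satisfiable, this process has an HMM realization with
deterministic observation of order at most $k$.
\end{prop}

\begin{pf}
For a unit vector $\theta\in\R^N$, the function
\[
\mu_\theta(z)=2^{-N-1}(1+\theta^{\trp}z)^2
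\]
is a distribution on $\{\pm1\}^N$ with mean $\theta$.

Suppose first that the formula is satisfiable. With the random labeling of
Proposition~\ref{prop:labeling}, put
\[
p(z_1,z_2,z_3,z_4)=\E_\sigma\prod_{i=1}^{4}\mu_{\theta_\sigma}(z_i).
\]
Then (\ref{eqn:signal}) follows from multilinearity and
Proposition~\ref{prop:norm}. Write $\tilde z$ for a vector $z$ with an
additional entry equal to one. We have
\begin{equation}
\label{eqn:p}
p=2^{-4N-4}\zeta^{\trp}G\zeta,\qquad
\zeta=\tilde z_1\otimes\tilde z_2\otimes\tilde z_3\otimes\tilde z_4,
\end{equation}
where $G=\E_\sigma[\tilde\theta_\sigma^{\otimes4}
(\tilde\theta_\sigma^{\otimes4})^{\trp}]$ is positive semidefinite with trace
$16$.

An entry of $G$ is the expectation of a product of $j\le8$ coordinates of
$\theta_\sigma$. It equals $g^{-jm/2}$ times the probability of an event
concerning the labels on a thin set $U$. Hence the rational matrix $G$ can
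be computed from the distributions $\lambda_U$ in time $N^{O(1)}$, without
knowledge of a satisfying assignment.

For an arbitrary gap formula, compute $G$ in this way and define $p$ by
(\ref{eqn:p}). Test whether $G$ is positive semidefinite with trace $16$, and
whether (\ref{eqn:signal}), an explicit linear inequality in $G$, holds. If a
test fails, the formula is unsatisfiable. Otherwise $p\ge0$, and $p$ has
total mass one because the uniform average of $\zeta\zeta^{\trp}$ is the
identity. Moreover, $\zeta^{\trp}G\zeta\le16(N+1)^4$, which is
(\ref{eqn:density}). Expanding (\ref{eqn:p}) writes $p$ as a sum of $(N+1)^8$
monomials. Proposition~\ref{prop:block} applies with $\ell=4N$,
$r=(N+1)^8$, and diagonal intermediate matrices.

Finally, let the formula be satisfiable. By Carath\'eodory's theorem applied
to $G$, the distribution $p$ is a mixture of at most $(N+1)^8+1$ of the
products $\prod_i\mu_{\theta_\sigma}(z_i)$. Each product is represented by
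nonnegative matrices of size at most $2N+1$. Indeed, while reading $z_i$,
store the running sum of its entries on the support of $\theta_\sigma$. The
final sum determines $\mu_{\theta_\sigma}(z_i)\ge0$; multiply by this number
and reset the sum. Proposition~\ref{prop:block} gives an HMM realization of
order at most $8N((N+1)^8+1)(2N+1)\le N^{11}$.
\qed
\end{pf}

\subsection{Lower bound on the number of states}

\begin{prop}
\label{prop:lower}
Suppose that (\ref{eqn:norm}), (\ref{eqn:density}) and (\ref{eqn:signal})
hold, and that the positive integer $K$ satisfies
\begin{equation}
\label{eqn:K}
80\gamma\Lambda^2\le c,\qquad\Lambda=\log\bigl(2K^2(N+1)^4\bigr).
\end{equation}
Then every HMM with at most $K$ states, with any observation matrix and
initial distribution, is at distance $\TV_k\ge1-1/k$ from the block process
of $p$, where $k=N^{11}$.
\end{prop}

\begin{pf}
For states $x,x'$ such that $x'$ can follow $x$ after $N$ steps, let
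$\nu_{xx'}\in\R^N$ be the mean of $(y_1,\ldots,y_N)$ given $x_1=x$ and
$x_{N+1}=x'$. Choose a unit vector $u_{xx'}$ with
$u_{xx'}^{\trp}\nu_{xx'}=\|\nu_{xx'}\|$, and define
\begin{align*}
\Phi(z)&=\max_{x,x'}\,(u_{xx'}^{\trp}z)^4,\\
Z(z_1,\ldots,z_4)&=T(z_1,\ldots,z_4)-\frac\gamma4\sum_{i=1}^4\Phi(z_i).
\end{align*}
Since $\gamma\le1$, we have $|Z|\le2N^2$ on $(\{\pm1\}^N)^4$. For
$0\le s<4N$, let $\bar Z_s$ be the average of $Z$ over the $N^9$ consecutive
blocks of length $4N$ that begin at time $s+1$. The event
\[
\mathcal E=\{\max_s\bar Z_s\ge c/8\}
\]
depends only on the first $k$ symbols.

Consider the HMM first. Fix $s$ and condition on the hidden states at the
times $s+1+jN$, $j=0,\ldots,4N^9$. The output segments of length $N$ are then
independent. A segment with conditional mean $\nu$ has conditional
expectation of $\Phi$ at least $\|\nu\|^4$, by Jensen's inequality. For a
block whose segments have means $\nu_1,\ldots,\nu_4$, the conditional
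expectation of $Z$ is thus at most
\[
\gamma\prod_{i=1}^4\|\nu_i\|-\frac\gamma4\sum_{i=1}^4\|\nu_i\|^4\le0 .
\]
Hoeffding's inequality and a union bound over $s$ give
$\Prob(\mathcal E)\le4N\exp(-c^2N^5/512)$.

Now consider the block process. For uniform $z$ and a unit vector $u$, the
probability that $(u^{\trp}z)^2>h$ is at most $2\exp(-h/2)$. By
(\ref{eqn:density}) and a union bound over at most $K^2$ vectors,
\[
\Prob_p\bigl(\sqrt{\Phi(z_i)}>2\Lambda+2h\bigr)\le\exp(-h),\qquad h\ge0 .
\]
Hence $\E_p\Phi(z_i)\le4(\Lambda^2+2\Lambda+2)\le20\Lambda^2$, and
\[
\E_pZ\ge c/2-20\gamma\Lambda^2\ge c/4 .
\]
Conditionally on the shift, one of the $\bar Z_s$ is an average over
independent blocks of law $p$. Hoeffding's inequality gives
$\Prob(\mathcal E)\ge1-\exp(-c^2N^5/512)$. For large $N$, the two
probabilities of $\mathcal E$ differ by at least $1-1/k$.
\qed
\end{pf}

\subsection{Realizations of arbitrary order}

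\begin{thm}
\label{thm:main}
Suppose Assumption~\ref{ass:eth} holds. There is a constant $C$ such that no
randomized polynomial-time algorithm, given $k$ in unary and a
quasi-realization of order at most $k$ of a stationary binary process,
distinguishes the following cases.
\begin{enumerate}
\item[(a)] The process has an HMM realization with deterministic observation
of order at most $k$.
\item[(b)] Every HMM with at most
\[
K(k)=\exp\bigl(k^{1/(\log\log k)^{C}}\bigr)
\]
states is at distance $\TV_k\ge1-1/k$ from the process.
\end{enumerate}
\end{thm}

\begin{pf}
Given a gap formula, take $g=\Theta((\log n)^{c_0+1})$ and apply
Proposition~\ref{prop:process}. A satisfiable formula leads to case (a). We
have
\[
\log k=\Theta(m\log g)=o\bigl(n/(\log n)^{c_0}\bigr),
\]
$\log\log k=\Theta(\log n)$, and
\[
\log(1/\gamma)=\Theta(m/g^2)=\Theta\bigl(\log k/(g^2\log g)\bigr).
\]
Put $C=2c_0+3$. For $K\le K(k)$, the quantity $\Lambda$ in (\ref{eqn:K})
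satisfies
\[
\log\Lambda=O\bigl(\log k/(\log\log k)^C\bigr)=o\bigl(\log(1/\gamma)\bigr).
\]
So (\ref{eqn:K}) holds for large $n$. By Propositions~\ref{prop:norm} and
\ref{prop:lower}, an unsatisfiable formula is either detected during the
construction or leads to case (b). An algorithm as in the statement would
therefore decide gap formulas in time $k^{O(1)}$, which is within the bound
(\ref{eqn:time}).
\qed
\end{pf}

\begin{cor}
\label{cor:search}
Suppose Assumption~\ref{ass:eth} holds. No randomized polynomial-time
algorithm returns, for every input in case (a) and with probability at least
$2/3$, an HMM at distance $\TV_k\le0.99$ from the process. The order and the
observation matrix of the output are unrestricted.
\end{cor}

\begin{pf}
Run such an algorithm with a polynomial time limit on an input in case (a)
or (b), and reject if it does not return an HMM. A returned HMM has
polynomially many states. For the inputs constructed above, whose length is
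$k^{O(1)}$, this is fewer than $K(k)$ when $k$ is large.

Let $P$ and $P'$ be the laws of words of length $k$ under the process and the
HMM. Then
\[
1-\TV_k=\E_{u\sim P}\min\{1,P'(u)/P(u)\}.
\]
Both laws can be evaluated, and $P$ can be sampled with negligible error, in
polynomial time. Sampling thus distinguishes $1-\TV_k\ge0.01$ from
$1-\TV_k\le1/k$. After a constant number of repetitions, this decides gap
formulas in time $k^{O(1)}$, a contradiction.
\qed
\end{pf}

\begin{rem}
Periodicity and zero transitions are not the source of the difficulty.
Replace $Q$ by $(1-k^{-2})Q+k^{-2}\rho e^{\trp}$. This restarts the
stationary process with probability $k^{-2}$ at each step, so the new process
does not depend on which realization or quasi-realization is used. It is
within $1/k$ of the old one in $\TV_k$. In case (a), deleting the states of
stationary probability zero leaves a transition matrix with positive
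entries. Hence both results hold for such matrices, with $1-2/k$ in place of
$1-1/k$.
\end{rem}

\subsection{Generic transition matrices}
\label{sec:generic}

The realizations above are not generic. It is thus natural to ask whether
minimal realization is easy when the deterministic observation matrix is
fixed and $Q$ is generic. We use the NP-completeness of three-colorability
for graphs of maximum degree four (\cite{GJS76}), and we assume that there
are no isolated vertices.

\begin{thm}
\label{thm:generic}
From such a graph one can compute in polynomial time a deterministic
observation matrix $O$ with $k$ columns and at most three states per symbol,
a rational matrix $Q_*$ with $e^{\trp}Q_*=e^{\trp}$, and a rational
$\eta=\Theta(k^{-2})$ with the following properties. Let $\mathcal B$ be the
set of matrices $Q$ with $e^{\trp}Q=e^{\trp}$ whose entries are within $\eta$
of those of $Q_*$.
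\begin{enumerate}
\item[(a)] Each $Q\in\mathcal B$ has a unique fixed vector $\rho$ with
$e^{\trp}\rho=1$, and $(O,Q,\rho)$ is a quasi-realization of a stationary
process.
\item[(b)] If the graph is three-colorable, there is one invertible matrix
$S$ such that, for every $Q\in\mathcal B$, the matrix $S^{-1}QS$ has positive
entries and $(O,S^{-1}QS,S^{-1}\rho)$ is an HMM realization of that process.
\item[(c)] An HMM with deterministic observation that agrees with one of
these processes on words of length four has at least $k$ states. If it has
exactly $k$, the graph is three-colorable.
\end{enumerate}
\end{thm}

\begin{pf}
\emph{Geometry.} Let $\mathcal D$ be the disc of radius $1/2$ about the
origin, and let $\mathcal R$ be a regular nonagon inscribed in the unit
circle. The vertices of $\mathcal R$ form three equilateral triangles
$\Pi_1,\Pi_2,\Pi_3$, each containing $\mathcal D$. These are the only
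triangles between $\mathcal D$ and $\mathcal R$. Indeed, a triangle
containing $\mathcal D$ has area at least $3\sqrt3/4$, and a triangle in the
unit disc reaches this area only if it is equilateral and inscribed. Let $J$
be the map $z\mapsto-\frac35z$. Since
$\frac35\cos40^\circ<\frac12<\frac35$,
\[
J\Pi_i\subset\Pi_j\quad\mbox{if and only if}\quad i\ne j .
\]

Fix disjoint closed neighborhoods of the $\Pi_i$ in the Hausdorff metric, and
say that a triangle in the $i$th neighborhood has color $i$. Take them so
small that $J$ never maps a triangle into one of the same color. By
compactness, there are rational polygons inside $\mathcal D$ and around
$\mathcal R$ such that every triangle between the two polygons has a color.
Let $p_1,\ldots,p_q$ be the vertices of the inner polygon. Describe the outer
one by rational affine inequalities $l_1,\ldots,l_q\ge0$, scaled so that
$\sum_bl_b=1$. Repetitions are allowed to make the two counts equal. These
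data are absolute constants.

Identify the plane with $\{z\in\R^3:e^{\trp}z=1\}$ by a rational affine
map. Then the $p_a$ are the columns of a matrix $P$, the $l_b$ are the rows
of a matrix $L$, both of rank three, and $J$ is a $3\times3$ matrix.

\emph{Construction.} Let the graph have $n$ vertices. Use one symbol with
three states for each vertex $v$, and $q$ auxiliary symbols with one state
each. Thus $d=n+q$ and $k=3n+q$. The nonzero blocks of a matrix $Q^0$ are
\[
Q^0_{va}=\frac{p_a}{n},\qquad Q^0_{bv}=\frac{l_b}{2},\qquad
Q^0_{wv}=\frac{J}{2\deg v},
\]
for auxiliary symbols $a,b$ and adjacent vertices $v,w$. Let $\beta\in\R^k$
have entry $1/d$ at each auxiliary symbol and, in each vertex block, $1/d$
times the center of $\mathcal D$. For a sufficiently small rational absolute
constant $\kappa>0$, put
\[
Q_*=\Bigl(1-\frac\kappa d\Bigr)Q^0+\frac\kappa d\,\beta e^{\trp},
\qquad\eta=\frac{\kappa^2}{d^2}.
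\]

\emph{Proof of (a) and (b).} Suppose that convex polygons $\Gamma_v$ satisfy
$\mathcal D\subset\Gamma_v\subset\mathcal R$, and $J\Gamma_v\subset\Gamma_w$
for adjacent $v,w$. Let $S$ be block diagonal, with the vertices of
$\Gamma_v$ as the columns of block $v$ and with auxiliary blocks equal to
one. For a column $s$ of $S$,
\[
Qs=\Bigl(1-\frac\kappa d\Bigr)Q^0s
+\Bigl(\frac\kappa d\,\beta+(Q-Q_*)s\Bigr).
\]
The first term lies in the cone generated by the columns of $S$. The second
lies in its interior, because each block of $(\kappa/d)\beta$ has mass
$\kappa/d^2$ and the entries of $(Q-Q_*)s$ are $O(\kappa^2/d^2)$. Hence
$QS=SQ'$ with $Q'$ positive, and $Q'$ is stochastic since
$e^{\trp}S=e^{\trp}$.

Let $\rho'$ be the stationary distribution of $Q'$. As $S$ is onto, the
powers of $Q$ converge to $S\rho'e^{\trp}$, so $\rho=S\rho'$ is the unique
normalized fixed vector. As $S$ is block diagonal, (\ref{eqn:word}) equals
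the word probability of the chain $Q'$, observed through its blocks. Taking
$\Gamma_v=[-\frac12,\frac12]^2$ for all $v$ proves (a). Taking
$\Gamma_v=\Pi_i$, where $i$ is the color of $v$ in a proper coloring, proves
(b).

\emph{Proof of (c).} Consider an HMM as in (c). Let $h$ range over its states
with output $v$, and $h'$ over those with output a neighbor $w$ of $v$.
Define nonnegative matrices by
\begin{align*}
(F_v)_{ha}&=n\,\Prob(x_2=h\mid y_1=a),\\
(G_v)_{bh}&=2\,\Prob(y_{t+1}=b\mid x_t=h),\\
(H_{wv})_{h'h}&=2\deg v\;\Prob(x_{t+1}=h'\mid x_t=h).
\end{align*}
The entries of $Q-Q^0$ are $O(\kappa/d)$. Comparing the probabilities of the
words $av$ shows that the columns of $F_v$ sum to $1+O(\kappa)$. So all three
matrices have entries in $[0,8]$. The words $avb$ and $avwb$ give
\begin{equation}
\label{eqn:approx}
\begin{split}
G_vF_v&=LP+O(\kappa),\\
G_wH_{wv}F_v&=LJP+O(\kappa).
\end{split}
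\end{equation}
Since $LP$ has rank three, each vertex symbol needs at least three states.
Each auxiliary symbol has positive probability and needs at least one. Thus
the order is at least $k$, and equality forces exactly three states for each
vertex.

Consider an exact solution of $GF=LP$ with inner dimension three and entries
in $[0,8]$. Then $G=LV$ and $VF=P$ for a unique invertible $V$. Since
$LV\ge0$, the columns of $V$ are positive multiples of points in the outer
polygon. Since $F\ge0$, the triangle of these points contains the inner
polygon, and so it has a color. This triangle depends continuously on
$(F,G)$. The exact solutions therefore form three disjoint compact sets, one
for each color.

If $(F',G')$ is another exact solution and $G'HF=LJP$ with $H\ge0$, then
$V'H=JV$. Thus $J$ maps the first triangle into the second, and their colors
differ.

By compactness, as $\kappa$ tends to zero, the tuples
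$(F_v,G_v,F_w,G_w,H_{wv})$ satisfying (\ref{eqn:approx}) approach the set of
exact solutions, uniformly over all graphs and edges. Color $v$ by the
compact set nearest to $(F_v,G_v)$. For small $\kappa$, this is a proper
three-coloring.
\qed
\end{pf}

Say that an algorithm works \emph{generically} if, for each deterministic
$O$, it works on the processes generated by all positive stochastic $Q$
outside the zero set of a polynomial. The polynomial must not vanish
identically on $\{Q:e^{\trp}Q=e^{\trp}\}$ and must have degree at most
$2^{k^{O(1)}}$. Rank conditions of the kind used in \cite{HGKD16} have this
form. Some degree bound is necessary, since otherwise the zero set could
contain every matrix with a short description.

\begin{cor}
\label{cor:generic}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm generically
converts a quasi-realization into a smallest HMM realization with
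deterministic observation, even with at most three states per symbol.
\end{cor}

\begin{pf}
Perturb the entries in the first $k-1$ rows of $Q_*$ independently, using a
uniform grid of $2^{k^{O(1)}}$ points in $[-\eta/k,\eta/k]$. Adjust the last
row to obtain $Q\in\mathcal B$, and run the algorithm on $(O,Q,\rho)$. Accept
if it returns an HMM with deterministic observation and $k$ states that has
the correct probabilities for words of length four.

By (c), acceptance implies three-colorability. If the graph is
three-colorable, the map $Q\mapsto S^{-1}QS$ of (b) is a fixed affine
bijection of $\{Q:e^{\trp}Q=e^{\trp}\}$. For a fine enough grid, the
Schwartz--Zippel lemma shows that $S^{-1}QS$ avoids the exceptional set with
probability at least $2/3$. The smallest order is $k$ by (b) and (c), so the
procedure then accepts.
\qed
\end{pf}

\section{Conclusion}
\label{sec:conclusion}

For deterministic observations, the gap between a quasi-realization and an
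HMM is not a shortcoming of tensor decomposition in particular. Under the
randomized exponential time hypothesis, no polynomial-time method closes
it, even with additional states and a large approximation error. Finding a
smallest realization is also hard for generic transition matrices. The two
results use different instances: those of Theorem~\ref{thm:generic} always
have realizations with at most $4k/3$ states. We do not know whether, for
generic transition matrices, some realization of polynomial order can be
found efficiently.

\end{document}
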